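\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage{float,algorithm,algorithmic}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\ver}{vert}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Convergence of Polyhedral Approximation Algorithms for DC Programming via the Pigeonhole Principle}
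\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Pirani and Ulus \cite{PU} introduced three cutting-plane algorithms for minimizing a difference $g-h$ of convex functions over a box in $\R^n$. By three separate arguments, they obtained the error rate $\mathcal{O}(k^{-1/n})$ for the first, finiteness for the second, and finiteness and global convergence for the third. We derive all of these results from one chain of inequalities. It applies the pigeonhole principle to the points $x+c$, where $x$ is an iterate and $c$ is the subgradient of $g$ used there. The proof needs no smoothness, no volume estimate and no approximation theory for convex bodies. It also gives stronger conclusions: the first two algorithms have error $\mathcal{O}(k^{-2/n})$, and all three stop within $\mathcal{O}(\epsilon^{-n/2})$ iterations for a tolerance $\epsilon>0$.

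\medskip\noindent
{\bf Keywords:} DC programming $\cdot$ Cutting planes $\cdot$ Polyhedral approximation $\cdot$ Convergence rate

\medskip\noindent
{\bf Mathematics Subject Classification:} 90C26 $\cdot$ 90C30 $\cdot$ 52A27
\end{abstract}

\section{Introduction}\label{sect:intro}

The subject of this paper is the difference of convex (DC) programming problem
\begin{equation}\tag{P}\label{P}
\min_{x\in X}\,(g(x)-h(x)),
\end{equation}
in which $X\subseteq\R^n$ is a compact box and $g,h:\R^n\to\R$ are convex and possibly nonsmooth.

When $g$ is polyhedral, \eqref{P} can be solved by listing the vertices of the epigraph of $g$ over $X$, as shown by L\"ohne and Wagner \cite{LW}. In 2023, Pirani and Ulus \cite{PU} extended this approach to general $g$ by replacing $g$ with a maximum of cuts. Their Algorithms \ref{alg1} and \ref{alg2} approximate $g$ on all of $X$, adding one cut and a batch of cuts per iteration, respectively. Their Algorithm \ref{alg3} cuts at a minimizer of the current approximate DC problem.

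The main result of \cite{PU} is that these algorithms are correct and convergent, and its proof has three parts.\footnote{Descriptions of \cite{PU} and its statement numbers refer to the arXiv version of September 2023.} For Algorithm \ref{alg1}, the Hausdorff error is $\mathcal{O}(k^{-1/n})$ \cite[Corollary 3.9]{PU}. This is obtained by showing that truncated epigraphs form an $H$-sequence and quoting the theory of such sequences from \cite{LBK}. Algorithm \ref{alg2} is finite \cite[Theorem 3.14]{PU}, by a construction of disjoint balls in $\R^{n+1}$ from shifted halfspaces; its rate is left open. For Algorithm \ref{alg3}, estimates along a subsequence show that limit points are global minimizers when $\epsilon=0$, and finiteness for $\epsilon>0$ is given as a consequence \cite[Theorem 4.4, Corollary 4.5]{PU}.

The closest later work, and the shortest analysis we know, is due to Pirani \cite[Section 7]{Pirani}. Taylor's formula shows there that the cut points are well separated, and a volume bound then limits their number to $\mathcal{O}(\epsilon^{-d/2})$, where $d\leq n$ is the dimension spanned by the ranges of the Hessians of $g$. This holds for every rule of selecting the points. It requires $g$ to be of class $C^2$, however, so it does not recover the results of \cite{PU}. For related algorithms in convex vector optimization, the analogue of the rate $\mathcal{O}(k^{-2/n})$ is proved without smoothness by Ararat, Ulus and Umer \cite{AUU}, and for batches of cuts by Alshahrani \cite{Alsh}. Those proofs use a case distinction on the angle between normals and a packing estimate on a hypersurface. Earlier rates for adaptive approximation include those of Rote \cite{Rote} for univariate functions and of Kamenev \cite{Kamenev} for nonsmooth convex bodies.

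We prove all three parts, under the assumptions of \cite{PU}, from Lemma \ref{lem:key} below. Its proof consists of the subgradient inequality, the inequality $4v^\T w\leq\norm{v+w}_2^2$ and the pigeonhole principle. The lemma improves the exponent for Algorithm \ref{alg1} from $1/n$ to $2/n$, gives the same rate for Algorithm \ref{alg2}, and bounds the number of iterations of Algorithm \ref{alg3} for nonsmooth $g$.

The ingredients have a history. The observation that retained cuts keep later iterates away from earlier ones underlies Kelley's convergence proof \cite{Kelley}, as well as \cite{Pirani}. Combined with a Lipschitz bound alone, it leads to the exponent $1/n$. The map $(x,c)\mapsto x+c$ is Minty's parametrization of a monotone operator \cite{Minty}. Bal\'azs, Gy\"orgy and Szepesv\'ari \cite{BGS} use points of this form to prove that max-affine approximations with $k$ pieces and error $\mathcal{O}(k^{-2/n})$ exist, and the corresponding device for convex bodies goes back to Dudley \cite{Dudley} and to Bronshtein and Ivanov \cite{BI}. Our contribution is to apply this map directly to the iterates, so that one elementary count replaces the three arguments of \cite{PU}.

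Section \ref{sect:prelim} fixes the setting and proves the two lemmas that we need. Algorithms \ref{alg1} and \ref{alg2} are analyzed in Section \ref{sect:approx}, and Algorithm \ref{alg3} in Section \ref{sect:dc}. Section \ref{sect:ex} gives two examples that limit possible improvements, and Section \ref{sect:conc} concludes.

\section{Preliminaries and problem setting}\label{sect:prelim}

We write $e^r$ for the $r$th unit vector and $\norm{\cdot}_2$ for the Euclidean norm. The convex hull, recession cone and vertex set are denoted by $\conv$, $\rec$ and $\ver$. The subdifferential of $g$ at $\bar x$ is
\[
\partial g(\bar x)\coloneqq\{c\in\R^n\mid \forall x\in\R^n:\ g(x)\geq g(\bar x)+c^\T(x-\bar x)\}.
\]
Two textbook facts are used without proof. First, a convex function $\R^n\to\R$ is continuous and has a nonempty subdifferential at every point \cite[Corollary 10.1.1, Theorem 23.4]{Rock}. Second, a nonempty polyhedron $C$ that contains no line has finitely many vertices and satisfies $C=\conv\ver C+\rec C$ \cite[Theorem 18.5, Corollary 19.1.1]{Rock}.

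\subsection{Problem setting}

The standing assumption is that of \cite{PU}.

\begin{assumption}
The functions $g,h:\R^n\to\R$ are convex, and $X=\prod_{r=1}^n[\ell_r,u_r]$ with $\ell_r<u_r$ for each $r$.
\end{assumption}

Put $f\coloneqq g-h$ and $z^*\coloneqq\min_{x\in X}f(x)$.

\begin{definition}
Let $\epsilon\geq0$. A point $x\in X$ with $f(x)\leq z^*+\epsilon$ is an \emph{$\epsilon$-solution} of \eqref{P}. A maximum $\bar g$ of finitely many affine functions with $0\leq g-\bar g\leq\epsilon$ on $X$ is an \emph{$\epsilon$-polyhedral underestimator} of $g$.
\end{definition}

A \emph{cut at $\bar x$} is a function $s(x)=g(\bar x)+c^\T(x-\bar x)$ with $c\in\partial g(\bar x)$. Every cut satisfies $s\leq g$. For a maximum $\bar g$ of finitely many cuts, let
\[
C(\bar g)\coloneqq\{(x,t)\in X\times\R\mid t\geq\bar g(x)\},\qquad
V(\bar g)\coloneqq\{x\in X\mid (x,\bar g(x))\in\ver C(\bar g)\}.
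\]
The algorithms search only the finite set $V(\bar g)$. This is justified by the following fact from \cite{LW}, whose proof we include.

\begin{lemma}\label{lem:vertex}
If $\varphi:\R^n\to\R$ is convex, then $\varphi-\bar g$ attains its maximum over $X$ at a point of $V(\bar g)$.
\end{lemma}
\begin{proof}
The polyhedron $C(\bar g)$ contains no line, and its recession cone is the ray generated by $e^{n+1}$. So each of its points lies on or vertically above a convex combination of vertices. The function $(x,t)\mapsto\varphi(x)-t$ is convex and strictly decreasing in $t$. Hence it attains its maximum over $C(\bar g)$ at a vertex $(x,t)$, and $t=\bar g(x)$ there. As $C(\bar g)$ contains the graph of $\bar g$ over $X$, the claim follows.
\end{proof}

\subsection{A pigeonhole estimate}

For $x\in X$ and $c\in\partial g(x)$, the subgradient inequality gives
\[
g(x)-g(x-e^r)\leq c_r\leq g(x+e^r)-g(x),\qquad r=1,\dots,n.
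\]
Since $g$ is continuous and $X$ is compact, the set $\{x+c\mid x\in X,\ c\in\partial g(x)\}$ is therefore contained in a cube $Q$ of some side length $D>0$. We define
\[
M\coloneqq nD^2,\qquad N_\epsilon\coloneqq\big\lceil (M/\epsilon)^{n/2}\big\rceil\quad\text{for }\epsilon>0.
\]
The constant $M$ depends only on $g$ and $X$.

\begin{lemma}\label{lem:key}
Let $x^0,x^1,\dots$ be a finite or infinite sequence in $X$, and let $s^k$ be a cut at $x^k$. For each index $k\geq1$, let $g^{k-1}:\R^n\to\R$ satisfy $g^{k-1}\geq\max\{s^0,\dots,s^{k-1}\}$, and put
\begin{equation}\label{eq:Delta}
\Delta_k\coloneqq g(x^k)-g^{k-1}(x^k).
\end{equation}
Then every set $I$ of $q\geq1$ positive indices contains an index $j$ with
\[
\Delta_j\leq Mq^{-2/n}.
\]
In particular, for each $\epsilon>0$, fewer than $N_\epsilon$ indices $k$ satisfy $\Delta_k>\epsilon$.
\end{lemma}
\begin{proof}
Let $c^k$ be the slope of $s^k$, and let $m\coloneqq\lfloor q^{1/n}\rfloor\geq\frac12q^{1/n}$. Divide $Q$ into $m^n\leq q$ cubes of side $D/m$. Among the $q+1$ indices in $I\cup\{0\}$, there are two, $i<j$, for which $x^i+c^i$ and $x^j+c^j$ lie in the same small cube. Then $j\in I$ and
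\begin{align*}
\Delta_j&\leq g(x^j)-g(x^i)-(c^i)^\T(x^j-x^i) &&\text{as } g^{j-1}\geq s^i,\\
&\leq (c^j-c^i)^\T(x^j-x^i) &&\text{as } c^j\in\partial g(x^j),\\
&\leq \tfrac14\norm{(x^j+c^j)-(x^i+c^i)}_2^2 &&\text{as } 4v^\T w=\norm{v+w}_2^2-\norm{v-w}_2^2,\\
&\leq \frac{nD^2}{4m^2}\leq Mq^{-2/n}.
\end{align*}
The last assertion is the case $q=N_\epsilon$, because $MN_\epsilon^{-2/n}\leq\epsilon$.
\end{proof}

\section{Approximating a convex function}\label{sect:approx}

All three algorithms start from $x^0\coloneqq(\ell+u)/2$ and $g^0\coloneqq s^0$, where $s^0$ is a cut at $x^0$. We number the iterations from $1$, so that iteration $k$ either stops or forms $g^k$ by adding cuts to $g^{k-1}$. Thus
\[
g^0\leq g^1\leq\dots\leq g.
\]
Ties are broken arbitrarily and any subgradients may be used. If a run stops at iteration $k$, we apply Lemma \ref{lem:key} with an arbitrary cut $s^k$ at the last point $x^k$; the lemma places no condition on that cut.

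In this section, the quantity of interest is the uniform error
\[
E_k\coloneqq\max_{x\in X}\,(g(x)-g^k(x)),
\]
which is nonnegative and nonincreasing in $k$.

\subsection{Algorithm 1}

The first algorithm of \cite{PU} cuts at a vertex where the error is largest.

\begin{algorithm}[H]
\caption{Approximation of $g$ with one cut per iteration \cite{PU}}\label{alg1}
\begin{algorithmic}[1]
\FOR{$k=1,2,\dots$}
\STATE Choose $x^k\in\argmax_{x\in V(g^{k-1})}(g(x)-g^{k-1}(x))$.
\STATE If $g(x^k)-g^{k-1}(x^k)\leq\epsilon$, stop and return $g^{k-1}$.
\STATE Take a cut $s^k$ at $x^k$ and set $g^k\coloneqq\max\{g^{k-1},s^k\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We establish its correctness, rate and finiteness together.

\begin{theorem}\label{thm:alg1}
Let Algorithm \ref{alg1} be run with $\epsilon\geq0$.
\begin{enumerate}[(a)]
\item If it stops, its output is an $\epsilon$-polyhedral underestimator of $g$.
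\item Every $g^k$ that it generates satisfies $E_k\leq M(k+1)^{-2/n}$. In particular, $g^k\to g$ uniformly on $X$ in an infinite run.
\item If $\epsilon>0$, it stops within $N_\epsilon$ iterations.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{lem:vertex} with $\varphi=g$ gives $\Delta_k=E_{k-1}$. Since the stopping test is $\Delta_k\leq\epsilon$, this proves (a). If $g^k$ is generated, then so is $x^{k+1}$, and Lemma \ref{lem:key} with $I=\{1,\dots,k+1\}$ gives
\[
E_k=\min\{\Delta_1,\dots,\Delta_{k+1}\}\leq M(k+1)^{-2/n},
\]
which is (b). By the same lemma, the stopping test fails fewer than $N_\epsilon$ times, which is (c).
\end{proof}

The rate in \cite[Corollary 3.9]{PU} is expressed through the truncated epigraphs
\[
A\coloneqq\{(x,t)\in X\times\R\mid g(x)\leq t\leq b\},\qquad
A^k\coloneqq\{(x,t)\in X\times\R\mid g^k(x)\leq t\leq b\},
\]
where $b\coloneqq\max_{x\in X}g(x)$. It follows in that form too, with the exponent doubled.

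\begin{corollary}\label{cor:haus}
Let $\delta^H$ be the Hausdorff distance induced by any norm $\norm{\cdot}$ on $\R^{n+1}$. Then
\[
\delta^H(A^k,A)\leq\norm{e^{n+1}}M(k+1)^{-2/n}.
\]
\end{corollary}
\begin{proof}
We have $A\subseteq A^k$. Each $(x,t)\in A^k$ is within distance $\norm{e^{n+1}}E_k$ of the point $(x,\max\{t,g(x)\})\in A$. Now apply Theorem \ref{thm:alg1}(b).
\end{proof}

\subsection{Algorithm 2}

The second algorithm cuts at every vertex where the error exceeds $\epsilon$. The version in \cite{PU} skips points that have passed this test before. They would pass it again, since $g^k$ is nondecreasing in $k$, so omitting this bookkeeping does not change the iterates.

\begin{algorithm}[H]
\caption{Approximation of $g$ with a batch of cuts per iteration \cite{PU}}\label{alg2}
\begin{algorithmic}[1]
\FOR{$k=1,2,\dots$}
\STATE Let $W^k\coloneqq\{x\in V(g^{k-1})\mid g(x)-g^{k-1}(x)>\epsilon\}$.
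\STATE If $W^k=\emptyset$, stop and return $g^{k-1}$.
\STATE Take a cut at each point of $W^k$, and let $g^k$ be the maximum of $g^{k-1}$ and these cuts.
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in \cite[Theorem 7]{Alsh}, it is enough to follow the worst vertex of each batch.

\begin{theorem}\label{thm:alg2}
Theorem \ref{thm:alg1} and Corollary \ref{cor:haus} also hold for Algorithm \ref{alg2}.
\end{theorem}
\begin{proof}
Let $x^k$ maximize $g-g^{k-1}$ over $V(g^{k-1})$. The algorithm stops at iteration $k$ exactly when $\Delta_k\leq\epsilon$. Otherwise $x^k\in W^k$, so $g^k\geq\max\{g^{k-1},s^k\}$, where $s^k$ is the cut taken at $x^k$. Hence Lemma \ref{lem:key} applies, and both proofs carry over unchanged.
\end{proof}

\begin{remark}
The use of these algorithms for \eqref{P}, given in \cite[Theorem 3.2]{PU}, is immediate. If $\bar g$ and $\bar h$ are $\epsilon$-polyhedral underestimators of $g$ and $h$, then $f-\epsilon\leq\bar g-h\leq f\leq g-\bar h\leq f+\epsilon$ on $X$. So every minimizer over $X$ of $\bar g-h$, or of $g-\bar h$, is an $\epsilon$-solution.
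\end{remark}

\section{Solving the DC programming problem}\label{sect:dc}

The third algorithm keeps the stopping test of Algorithm \ref{alg1} but lets the objective choose the point.

\begin{algorithm}[H]
\caption{Computation of an $\epsilon$-solution of \eqref{P} \cite{PU}}\label{alg3}
\begin{algorithmic}[1]
\FOR{$k=1,2,\dots$}
\STATE Choose $x^k\in\argmin_{x\in V(g^{k-1})}(g^{k-1}(x)-h(x))$.
\STATE If $g(x^k)-g^{k-1}(x^k)\leq\epsilon$, stop and return $x^k$.
\STATE Take a cut $s^k$ at $x^k$ and set $g^k\coloneqq\max\{g^{k-1},s^k\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Lemma \ref{lem:key} does not depend on how the points are chosen, so it applies here as well. The next theorem contains \cite[Theorems 4.2 and 4.4, Corollary 4.5]{PU}.

\begin{theorem}\label{thm:alg3}
Let Algorithm \ref{alg3} be run with $\epsilon\geq0$.
\begin{enumerate}[(a)]
\item If it stops, its output is an $\epsilon$-solution of \eqref{P}.
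\item If $\epsilon=0$ and the run is infinite, then $f(x^k)\to z^*$, and all limit points of $(x^k)_{k\geq0}$ are global minimizers. If the global minimizer is unique, then $x^k$ converges to it.
\item If $\epsilon>0$, it stops within $N_\epsilon$ iterations.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:vertex} with $\varphi=h$, the point $x^k$ minimizes $g^{k-1}-h$ over all of $X$. As $g^{k-1}\leq g$, we get
\begin{equation}\label{eq:sandwich}
f(x^k)-\Delta_k=\min_{x\in X}\,(g^{k-1}(x)-h(x))\leq z^*\leq f(x^k).
\end{equation}
Thus $0\leq f(x^k)-z^*\leq\Delta_k$, which proves (a). By Lemma \ref{lem:key}, for every $\eta>0$, fewer than $N_\eta$ indices satisfy $\Delta_k>\eta$. Taking $\eta=\epsilon$ proves (c). In an infinite run, the same count shows that $\Delta_k\to0$, and hence $f(x^k)\to z^*$. The rest of (b) follows because $f$ is continuous and $X$ is compact.
\end{proof}

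\section{Examples}\label{sect:ex}

The proofs above do not depend on this section. The first example is standard, see \cite[Section 8]{Pirani}, and shows that the exponent in Theorem \ref{thm:alg1}(b) is optimal.

\begin{example}
Run Algorithm \ref{alg1} with $\epsilon=0$, $X=[0,1]^n$ and $g(x)=\norm{x}_2^2$. Then
\begin{equation}\label{eq:quad}
g(x)-g^k(x)=\min_{0\leq i\leq k}\norm{x-x^i}_2^2.
\end{equation}
Hence the $k+1$ cubes of side $2\sqrt{E_k}$ centered at $x^0,\dots,x^k$ cover $X$. Comparing volumes gives $E_k\geq\frac14(k+1)^{-2/n}$ for all $k$.
\end{example}

The abstract of \cite{PU} speaks of convergence of $(x^k)$ to a global minimizer, while \cite[Theorem 4.4]{PU} concerns limit points. The second example shows that the formulation with limit points is the right one: without uniqueness, the sequence need not converge.

\begin{example}
Run Algorithm \ref{alg3} with $\epsilon=0$, $X=[-1,1]$, $g(x)=x^2$ and $h(x)=\frac23\abs{x}$. Here $f(x)=(\abs{x}-\frac13)^2-\frac19$, so the global minimizers are $\pm\frac13$.

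Identity \eqref{eq:quad} holds again. It shows that $V(g^k)$ consists of $\pm1$ and the midpoints of neighboring points of $\{x^0,\dots,x^k\}$. Since $x^0=0$, all iterates are dyadic rationals, and none equals $\pm\frac13$. By Theorem \ref{thm:alg3}(a), the run is infinite. For either minimizer $x^*$, \eqref{eq:quad} and \eqref{eq:sandwich} give
\[
\min_{0\leq i<k}(x^*-x^i)^2=z^*-\big(g^{k-1}(x^*)-h(x^*)\big)\leq z^*-f(x^k)+\Delta_k\leq\Delta_k\to0.
\]
The iterates thus come arbitrarily close to $x^*$ without reaching it. So both $\frac13$ and $-\frac13$ are limit points.
\end{example}

\section{Conclusion}\label{sect:conc}

The convergence results for the three algorithms of Pirani and Ulus follow from one count. As long as cuts are retained, fewer than $\lceil(M/\epsilon)^{n/2}\rceil$ iterations can cut at a point where the error exceeds $\epsilon$. This holds for every convex $g:\R^n\to\R$ and every rule of selecting the points in $X$.

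The resulting exponent is optimal for the uniform error of Algorithm \ref{alg1}. We do not claim this for the other two algorithms. For Algorithm \ref{alg2}, the proof uses only one cut from each batch, so it bounds the number of iterations and not the total number of cuts. For Algorithm \ref{alg3}, the bound makes no use of $h$. Sharper bounds in these two cases would be a natural next step.

\end{document}
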